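# Efficient Estimation of Variance Components in Functional Linear Models with Data-Driven Operator Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

The heritability of a trait recorded as a curve is a ratio of traces of covariance operators in a functional mixed effects model. The functional MINQUE procedure of Reimherr and Nicolae estimates these operators, but its limit theory covers only two Gaussian components and nonrandom weights. We treat any fixed number of components, arbitrary designs and effects with four moments, for fully observed curves with the fixed effects projected out. Consistent estimation is possible exactly when the smallest eigenvalue of a design Gram matrix diverges. This condition also gives joint asymptotic normality of the estimates and their traces, and the iterated procedure is asymptotically normal if no two of the covariance operators are orthogonal. We then show that scalar weights can be inefficient by an arbitrarily large factor, and we replace them with regularized operator weights. For Gaussian effects and a slowly vanishing regularization parameter, the resulting estimator is locally asymptotically minimax at every collection of trace class covariances. No smoothness, eigenvalue decay rate, commutativity or sample splitting is required. Under a nondegeneracy condition, it also yields asymptotically valid confidence intervals for heritability.

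## 1 Introduction

Heritability measures how much of the variation in a trait is genetic. When the trait is a curve, such as lung function followed through childhood, the genetic and environmental variances become covariance operators. These operators must be separated using a single sample of related subjects. The estimates are often noisy, so it matters whether a procedure uses all of the information in the data.

Reimherr and Nicolae [19] studied this problem for functional mixed effects models of the form

$$\mathbf Y(t)=\mathbf X\boldsymbol\beta(t)+\sum_{i=1}^I\mathbf G_i\boldsymbol\alpha_i(t),\tag{1}$$

where the coordinates of $\boldsymbol\alpha_i$ are independent curves with covariance $C_i$, and one of the summands is usually the error. Their procedure, F-MINQUE, extends the MINQUE of Rao [18]. It estimates $C_i(t,s)$ by $\mathbf Y(t)^T\mathbf A_i\mathbf Y(s)$ and updates the matrices $\mathbf A_i$ iteratively. Their Theorem 1 gives unbiasedness, consistency and asymptotic normality for two Gaussian components and deterministic weights satisfying several limit conditions. They leave open the case of more components and the effect of estimating the weights. A third question is whether any estimator of this form, which applies the same scalar weights at every pair $(t,s)$, can be efficient.

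Much more is known in finite dimensions. Efficiency under replication is established in [2], iterated MINQUE is studied in [4], REML for general scalar designs without normality is treated in [12], and finite sample bounds for two scalar components appear in [7]. The closest efficiency result we know is that of Holtz [11], who estimates a covariance matrix of fixed dimension from independent noisy Gaussian vectors, using matrix weights built independently of the observations they multiply. Efficient estimation of functionals of one covariance operator from an iid sample is studied in [13]. For multivariate genetic models, consistency of moment estimators is proved in [15], and dimensions comparable to the sample size are considered in [8, 21]. Further models for functional traits are developed in [5, 14]. We are not aware of an efficiency theory for infinite dimensional variance components.

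We address all three questions. Theorem 1 covers any fixed $I$, effects with four moments, and weights computed from the data, under one design condition that is necessary for consistency. Theorem 2 shows that, for Gaussian effects, a version of the procedure with operator weights is locally asymptotically minimax. Proposition 1 shows that its advantage over scalar weights can be arbitrarily large.

The main difficulty is that the weights depend on an infinite dimensional estimate computed from the same data. When the matrices $\mathbf G_i\mathbf G_i^T$ do not commute, the sample need not split into independent parts. A chaining argument over the weights, as used for finite dimensional weights in [7], would require entropy conditions. We instead expand the weights in an absolutely convergent series of tensor products, in which every factor acting on the subjects is deterministic. The trace class property of the $C_i$ bounds this series independently of the design and of the dimension.

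Section 2 fixes the model and notation. Section 3 defines the estimators, and Section 4 states the results with two examples. Section 5 discusses limitations. The proofs are in Appendices A to C.

## 2 Functional Mixed Effects Model

**Definition 1.** *Let $\mathbb H\ne\{0\}$ be a real separable Hilbert space, such as $L^2(\mathcal T)$. We observe $\mathbf Y\in\mathbb H^N$ satisfying (1), where $\mathbf X$ and the $\mathbf G_i$ are known matrices. The coordinates $\alpha_{ik}$ of the $\boldsymbol\alpha_i$ are independent and centered. Their law depends only on $i$ and has covariance operator $C_i$.*

We first remove the fixed effects by passing to the orthogonal complement of the columns of $\mathbf X$. We then restrict to the range of the resulting matrix $\mathbf V=\sum_i\mathbf G_i\mathbf G_i^T$ and multiply by $\mathbf V^{-1/2}$. We keep the same symbols, including $N$, for the reduced data, and an *estimator* is any measurable function of these data. With $\mathbf H_i=\mathbf G_i\mathbf G_i^T$ we now have $\mathbf X=0$ and $\sum_i\mathbf H_i=\mathbf I$. The design enters our bounds only through

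$$\mathbf D=\big(\operatorname{tr}\mathbf H_i\mathbf H_j\big)_{i,j\le I},\qquad \kappa=\text{the smallest eigenvalue of }\mathbf D.\tag{2}$$

We write $\|\cdot\|$ for Hilbert space, Frobenius and Hilbert–Schmidt norms, $\|\cdot\|_{op}$ for the operator norm and $\|\cdot\|_1$ for the trace norm. The operator $h\mapsto\langle y,h\rangle x$ is denoted by $xy^*$. Let $\mathbb M$ be the space of $N\times N$ matrices, $\mathbb S$ the Hilbert–Schmidt operators on $\mathbb H$, and $\mathbb S_1$ the trace class operators.

The Hilbert–Schmidt operators on $\mathbb H^N$ form the space $\mathbb M\otimes\mathbb S$. For such an operator $X$, with blocks $X_{nn'}$, and for $F=(F_1,\dots,F_I)\in\mathbb S^I$, put

$$X[\mathbf M]=\sum_{n,n'}M_{nn'}X_{nn'},\qquad \Sigma_F=\sum_i\mathbf H_i\otimes F_i.$$

Thus $\mathbf Y$ has covariance $\Sigma_C$, and $(\mathbf Y\mathbf Y^*)[\mathbf M]$ has kernel $\mathbf Y(t)^T\mathbf M\mathbf Y(s)$. We set $Z=\mathbf Y\mathbf Y^*-\Sigma_C$. An $I\times I$ matrix acts on a tuple $F$ by forming linear combinations of its entries.

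### Genetic Heritability

If the first component is genetic and the original design matrices are scaled as in [19], the heritability is

$$H=\frac{\operatorname{tr}C_1}{\sum_i\operatorname{tr}C_i}.$$

In infinite dimensions the trace is not continuous on $\mathbb S$, so a limit theorem in $\mathbb S$ does not by itself give one for $H$. We therefore embed $\mathbb S_1$ in the Hilbert space $\mathbb K=\mathbb S\oplus\mathbb R$ through $F\mapsto(F,\operatorname{tr}F)$. We write $|\cdot|$ for the norms of $\mathbb K$ and $\mathbb K^I$, so that

$$|F|^2=\|F\|^2+(\operatorname{tr}F)^2\le2\|F\|_1^2.$$

## 3 Functional MINQUE with Operator Weights

A *weight* is a pair $\omega=(w,\Gamma)$, where $w$ is a symmetric $I\times I$ matrix with positive entries and $\Gamma$ is a tuple of positive semidefinite trace class operators. It defines an operator on $\mathbb M\otimes\mathbb S$ by

$$\mathcal W_\omega X=\sum_{i,j}w_{ij}(\mathbf H_i\otimes\mathrm{id})X(\mathbf H_j\otimes\mathrm{id})+\mathcal V_\Gamma X,\qquad \mathcal V_\Gamma X=\Sigma_\Gamma X\Sigma_\Gamma.\tag{3}$$

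Each summand is positive semidefinite and $\sum_i\mathbf H_i=\mathbf I$, so $\mathcal W_\omega\ge\min_{i,j}w_{ij}$. Following the correspondence between dispersion and mean estimation [16], we define

$$\hat C(\omega)=\operatorname*{argmin}_{F\in\mathbb S^I}\big\langle\mathbf Y\mathbf Y^*-\Sigma_F,\ \mathcal W_\omega^{-1}(\mathbf Y\mathbf Y^*-\Sigma_F)\big\rangle,\qquad \zeta(\omega)=\mathbf D^{1/2}\big(\hat C(\omega)-C\big).\tag{4}$$

When $\Gamma=0$, this is F-MINQUE with the constants $c_{ij}$ of [19] equal to $w_{ij}$; see Appendix A. We consider two rules for turning an estimate into a weight:

$$\Phi_{\rm scalar}(F)=\big((\langle F_i,F_j\rangle)_{ij},\,0\big),\qquad \Phi_\lambda(F)=\big(\lambda\mathbf 1\mathbf 1^T,\,F_+\big).$$

Here $F_+$ is obtained by setting the negative eigenvalues of each $F_i$ to zero, and $0<\lambda\le1$. The first rule is that of [19]. The second, which we call the *ridge rule*, gives $\mathcal W=\mathcal V_{F_+}+\lambda$. The procedure is as follows.

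1. **Initialize:** Compute $\hat C^{(0)}=\hat C(\mathbf 1\mathbf 1^T,0)$.
2. **Iterate:** Compute $\hat C^{(p+1)}=\hat C(\Phi(\hat C^{(p)}))$. If the scalar rule produces a nonpositive entry, any convention may be used.
3. **Safeguard:** Under the ridge rule, stop at any $p\ge1$. Report $\tilde C=\hat C^{(p)}$ if $|\mathbf D^{1/2}(\hat C^{(p)}-\hat C^{(0)})|\le\log\kappa$, and $\tilde C=\hat C^{(0)}$ otherwise.

The last step is needed only for convergence of moments. Every iterate is supported on the span of $Y_1,\dots,Y_N$, so each step solves a finite linear system.

## 4 Asymptotic Theory

**Assumption 1.** *Definition 1 holds with $I$ fixed and $\sum_i\mathrm E\|\alpha_{i1}\|^4\le b$, where $b\ge1$. The reduced matrices $\mathbf H_i$ are linearly independent and may otherwise vary arbitrarily with $N$.*

Limits are taken along the sequence of designs. The laws of the effects are held fixed unless uniformity is stated. The letter $c$ denotes constants depending only on $I$ and $b$. A weight is *of class $\lambda$* if $\lambda\le w_{ij}\le b$ and $\sum_i\operatorname{tr}\Gamma_i\le b$, where $0<\lambda\le1$. We enlarge $b$ when needed so that these upper bounds hold for $\Phi(C)$.

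We call a sequence of centered random elements *asymptotically Gaussian* if its bounded Lipschitz distance from the centered Gaussian law with the same covariance tends to zero. The covariances need not converge.

**Theorem 1.** *Let Assumption 1 hold.*

a) ***Unbiasedness and Consistency:*** *For a deterministic weight $\omega$ of class $\lambda$, the $\hat C_i(\omega)$ are self-adjoint, trace class and unbiased, and $\mathrm E|\zeta(\omega)|^2\le c\lambda^{-6}$. In particular, $\mathrm E|\hat C(\omega)-C|^2\le c\lambda^{-6}/\kappa$.*

b) ***Joint Normality:*** *If $\kappa\to\infty$ and $\omega$ is fixed, then $\zeta(\omega)$ is asymptotically Gaussian in $\mathbb K^I$. Also, $(Z[\mathbf M_1],\dots,Z[\mathbf M_r])$ is asymptotically Gaussian in $\mathbb K^r$ for any deterministic symmetric matrices with $\|\mathbf M_j\|=O(1)$ and $\|\mathbf M_j\|_{op}\to0$.*

c) ***Estimated Weights:*** *Let $\Phi=\Phi_\lambda$, or let $\Phi=\Phi_{\rm scalar}$ and suppose that $\langle C_i,C_j\rangle\ge\lambda$ for all $i,j$, where $0<\lambda\le1$. If $x\ge1$ and $cx\lambda^{-6}\le\kappa^{1/2}$, then with probability at least $1-2x^{-2}$,*

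$$\sup_{p\ge1}\big|\mathbf D^{1/2}(\hat C^{(p)}-C)-\zeta(\Phi(C))\big|\le c\,x^2\lambda^{-9}\kappa^{-1/2}.\tag{5}$$

*Hence, for fixed $\lambda$ and $\kappa\to\infty$, all iterates have the Gaussian approximation of $\zeta(\Phi(C))$.*

d) ***Necessity:*** *If $\kappa\not\to\infty$, no estimator of $C$ is consistent in probability at every Gaussian parameter $C_i=\theta_iee^*$, where $e$ is a fixed unit vector and $\theta_i>0$.*

The second statement in b) contains the normality assertion of [19]. In their notation, take $\mathbf M=\operatorname{diag}(w_n(1+d_n))/(\sum w_n^2)^{1/2}$, and likewise for $u_n$. Their conditions bound $\|\mathbf M\|$ and force $\|\mathbf M\|_{op}\to0$.

For Gaussian effects the covariances are determined by

$$\operatorname{Var}\langle A,Z\rangle=2\langle A,\mathcal V_CA\rangle,\qquad A=A^*.\tag{6}$$

This differs in two places from the formulas displayed in their theorem. The terms linear in $d_n$ must also include the products with $C_\alpha$ and $C_\varepsilon$ interchanged. The last term of the cross covariance must carry the factor $\sum w_nu_n/(\sum w_n^2\sum u_n^2)^{1/2}$.

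We turn to efficiency. Call $\ell:\mathbb K^I\to[0,\infty)$ a *loss* if it is even, has convex sublevel sets, and satisfies $|\ell(x)-\ell(y)|\le c_\ell(1+|x|+|y|)|x-y|$. Let $\mathbf L_N$ be deterministic $I\times I$ matrices with $\|\mathbf L_N\mathbf D^{-1/2}\|_{op}\le1$. These choices include the squared Hilbert–Schmidt error of one component and the squared error of a linear combination of traces, each at its own rate.

Let $\mathcal U_\delta(C)$ be the set of tuples $C'$ of covariance operators with $\sum_i\|C_i'-C_i\|_1<\delta$, and put

$$r_{N,\delta}(T)=\sup_{C'\in\mathcal U_\delta(C)}\mathrm E_{C'}\,\ell\big(\mathbf L_N(T-C')\big).$$

**Theorem 2.** *Let Assumption 1 hold with Gaussian effects and $\kappa\to\infty$. Let $\tilde C$ use the ridge rule with $\lambda=\lambda_N\to0$ and $\lambda_N\ge\kappa^{-1/20}$. Write $\tilde\zeta=\mathbf D^{1/2}(\tilde C-C)$ and $\zeta^\circ=\zeta(\Phi_{\lambda_N}(C))$.*

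a) ***Oracle Equivalence:*** *$\mathrm E|\tilde\zeta-\zeta^\circ|^2\to0$, uniformly over all $C$ with $\sum_i\operatorname{tr}C_i$ below any fixed bound.*

b) ***Joint Normality:*** *$\zeta^\circ$ is asymptotically Gaussian in $\mathbb K^I$. For every $N$, its covariance is at most that of $\mathbf D^{1/2}(\hat C^{(0)}-C)$.*

c) ***Efficiency:*** *For every tuple $C$ of trace class covariances, every loss and every $0<\delta\le1$,*

$$\limsup_{N\to\infty}\Big\{r_{N,\delta}(\tilde C)-\inf_Tr_{N,\delta}(T)\Big\}\le c'\sqrt\delta.\tag{7}$$

*The infimum is over all estimators with values in $\mathbb K^I$, and $c'$ depends only on $I$, $b$ and $\ell$.*

Letting $\delta\to0$ in (7) shows that $\tilde C$ is locally asymptotically minimax. The $C_i$ may be singular or have infinite rank, and the information in the design may grow at different rates in different directions.

For heritability, let $\boldsymbol\Omega(C)$ be the covariance matrix of $(\operatorname{tr}\zeta_k^\circ)_{k\le I}$ under $C$. It is given in closed form in (19). Put

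$$\tilde\tau=\sum_i\operatorname{tr}\tilde C_i,\qquad\tilde H=\operatorname{tr}\tilde C_1/\tilde\tau,\qquad\tilde y=\mathbf D^{-1/2}(\mathbf e_1-\tilde H\mathbf 1),$$

where $\mathbf e_1$ is the first coordinate vector.

**Corollary 1.** *Under the assumptions of Theorem 2, suppose that $I\ge2$ and that $\Sigma_C\ge\mathbf I\otimes ff^*$ for all $N$ and some fixed $f\ne0$. Then*

$$\frac{\tilde\tau(\tilde H-H)}{\big(\tilde y^T\boldsymbol\Omega(\tilde C_+)\tilde y\big)^{1/2}}\xrightarrow{\mathcal D}N(0,1).$$

The extra condition holds if $C_i\ge ff^*$ for every $i$. It also holds if $C_I\neq0$ and the eigenvalues of the reduced $\mathbf H_I$ are bounded away from zero, which allows $H=0$.

We close with two examples.

**Example 1.** Consider the model of [19], in which $I=2$, the original $\mathbf H_1$ has eigenvalues $d_n$, and the original $\mathbf H_2$ is the identity. Put $h_n=d_n/(1+d_n)$. Then $\det\mathbf D=N\sum(h_n-\bar h)^2$ and $N/2\le\operatorname{tr}\mathbf D\le N$, so

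$$\sum(h_n-\bar h)^2\le\kappa\le4\sum(h_n-\bar h)^2.$$

Consistent estimation is therefore possible exactly when this sum diverges. For $d_n=n^{-a}$ with $a>0$, this means $a\le1/2$. The range given in [19] is $a<1/2$.

**Example 2.** Take $r$ groups of $q\ge2$ subjects who share a random effect, together with $rq^2$ unrelated subjects. The $d_n$ then equal $0$, $1$ and $q$, with multiplicities $r(q-1)$, $rq^2$ and $r$. Let the effects be Gaussian on $\mathbb H=\mathbb R^2$, with $C_1=\operatorname{diag}(1,1/q)$ and $C_2=\operatorname{diag}(1/q,1)$.

**Proposition 1.** *In Example 2, every estimator $\hat C_1=(\mathbf Y\mathbf Y^*)[\mathbf A]$ with deterministic $\mathbf A$ that is unbiased for all $C$ has $r\,\mathrm E\|\hat C_1-C_1\|^2\ge2/q$. For fixed $q$, the estimator of Theorem 2 satisfies*

$$\limsup_{r\to\infty}r\,\mathrm E\|\tilde C_1-C_1\|^2\le52/q^2.$$

Scalar weights thus lose a factor of at least $q/26$. By Theorem 1 c), iterating them does not remove this loss from the limiting distribution.

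## 5 Conclusions

For any fixed number of components, the condition $\kappa\to\infty$ determines whether functional variance components can be estimated consistently, and it suffices for asymptotic normality. Weights may be estimated from the same curves at no first order cost, under the conditions of Theorem 1 c). For Gaussian effects, a single step with operator weights attains the local asymptotic minimax risk.

Several restrictions remain. The curves are fully observed, so sparse sampling is not covered. Efficiency and the standard errors of Corollary 1 are proved only for Gaussian effects, and exact unbiasedness only for deterministic weights. The exponent $1/20$ has not been optimized, and we have not studied the choice of $\lambda$ in small samples.

## Appendix A: Derivation of the Estimator

The matrices $\mathbf E_k=\sum_i(\mathbf D^{-1/2})_{ki}\mathbf H_i$ form an orthonormal basis of the span of the $\mathbf H_i$. For $F\in\mathbb S^I$ put $B_F=\sum_k\mathbf E_k\otimes F_k$. Then $\|B_F\|=\|F\|$ and $\Sigma_F=B_{\mathbf D^{1/2}F}$. Since $\|\mathbf H_i\|_{op}\le1$,

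$$\|B_F\|_{op}\le\sum_i\|(\mathbf D^{-1/2}F)_i\|\le c\kappa^{-1/2}\|F\|.\tag{8}$$

Let $\Pi$ be the orthogonal projection of $\mathbb M\otimes\mathbb S$ onto $\{B_F\}$. It acts only on the factor $\mathbb M$. Put $\Pi^\perp=1-\Pi$. Let $\mathcal R=\mathcal R_\omega$ be the inverse of $\Pi^\perp\mathcal W\Pi^\perp$ on the range of $\Pi^\perp$, extended by zero. Then $\|\mathcal R\|_{op}\le1/\min w_{ij}$ and $\mathcal R\mathcal W\mathcal R=\mathcal R$.

The normal equations for (4) say that the residual $\mathbf Y\mathbf Y^*-\Sigma_{\hat C}$ equals $\mathcal Wu$ for some $u$ in the range of $\Pi^\perp$. Applying $\Pi^\perp$ gives $u=\mathcal R(\mathbf Y\mathbf Y^*)$. This is the covariance adjustment form of least squares [17]. Since $\mathcal R\Sigma_C=0$,

$$\zeta_k(\omega)=\big((1-\mathcal W\mathcal R)Z\big)[\mathbf E_k].\tag{9}$$

Both $\mathcal W$ and $\Pi$ commute with taking adjoints, so the estimates are self-adjoint. For the initial estimator, $\mathcal W=1$ and (9) becomes $\zeta^{(0)}_k=Z[\mathbf E_k]$.

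For a self-adjoint tuple $F$, (9) gives $\langle F,\zeta(\omega)\rangle=\langle A,Z\rangle$, where $A=(1-\mathcal R\mathcal W)B_F$ is self-adjoint. Using $0\le\mathcal W-\mathcal W\mathcal R\mathcal W\le\mathcal W$ and (8), we have

$$\Pi A=B_F,\qquad\Pi^\perp\mathcal WA=0,\qquad\|\mathcal WA\|\le c\|F\|,\qquad\|\mathcal WA\|_{op}\le c\kappa^{-1/2}\|F\|.\tag{10}$$

The first two identities show that $A$ minimizes $\langle A',\mathcal WA'\rangle$ subject to $\Pi A'=B_F$, which is the unbiasedness constraint. For $\Gamma=0$ this is the minimization that defines F-MINQUE.

Finally, for any two weights, the difference of two inverses satisfies

$$\mathcal R_{\omega'}=\mathcal R_\omega-\mathcal R_\omega(\mathcal W_{\omega'}-\mathcal W_\omega)\mathcal R_{\omega'}.\tag{11}$$

Let $\mathcal W^s$ and $\mathcal R^s$ belong to the weight $(w,0)$. They act only on $\mathbb M$. With $\mathcal V=\mathcal V_\Gamma$, (11) gives $\mathcal R=\mathcal R^s(1-\mathcal V\mathcal R)$. Combining this identity with its adjoint yields

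$$\mathcal R=\mathcal R^s-\mathcal R^s\mathcal V\mathcal R^s+\mathcal R^s(\mathcal V\mathcal R\mathcal V)\mathcal R^s,\qquad1-\mathcal W\mathcal R=(1-\mathcal W^s\mathcal R^s)(1-\mathcal V\mathcal R).\tag{12}$$

The operator $\mathcal V$ maps Hilbert–Schmidt operators to trace class operators. The second identity therefore shows that the estimates are trace class.

## Appendix B: Proof of Theorem 1

Let $P_m$ be the projection onto the first $m$ vectors of an orthonormal basis of $\mathbb H$. Put $Q_mF=F-P_mFP_m$. This map extends to a bounded operator on $\mathbb K$, and it acts on tuples entrywise.

Write $\mathbf G=(\mathbf G_1,\dots,\mathbf G_I)$ and list the effects as $\xi=(\xi_l)$. Then $\mathbf Y=\mathbf G\xi$ and $\mathbf G\mathbf G^T=\mathbf I$, so the map $A\mapsto\mathbf G^TA\mathbf G$ preserves the norms $\|\cdot\|$ and $\|\cdot\|_{op}$.

**Lemma 1.** *Let $t_m=\max_i(\mathrm E\|\alpha_{i1}-P_m\alpha_{i1}\|^4)^{1/2}$. For deterministic $\mathbf M$,*

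$$\mathrm E|Z[\mathbf M]|^2\le c\|\mathbf M\|^2,\qquad\mathrm E|Q_mZ[\mathbf M]|^2\le ct_m\|\mathbf M\|^2.$$

*Proof.* Let $\beta_{ll'}$ be bounded bilinear maps into a Hilbert space. By independence and centering, the centered variables $\beta_{ll'}(\xi_l,\xi_{l'})$ belonging to different unordered pairs $\{l,l'\}$ are orthogonal. Hence

$$\mathrm E\Big\|\sum_{l,l'}\big(\beta_{ll'}(\xi_l,\xi_{l'})-\mathrm E\beta_{ll'}(\xi_l,\xi_{l'})\big)\Big\|^2\le2\sum_{l,l'}\mathrm E\|\beta_{ll'}(\xi_l,\xi_{l'})\|^2.\tag{13}$$

Apply this to $(\mathbf G^T\mathbf M\mathbf G)_{ll'}\,xy^*$ and to its image under $Q_m$. The result follows from the Cauchy–Schwarz inequality and the bounds $|xy^*|\le\sqrt2\|x\|\|y\|$ and

$$|Q_m(xy^*)|\le\sqrt2\big(\|x-P_mx\|\|y\|+\|x\|\|y-P_my\|\big).\qquad\square$$

The next lemma is the key step. Measure the distance between two weights by $\max|w_{ij}'-w_{ij}|+\max\|\Gamma_i'-\Gamma_i\|$, and let $\mathcal B_\eta$ be the set of weights within distance $\eta$ of $\omega$. This set imposes no bound on the traces of the $\Gamma_i'$.

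**Lemma 2.** *Let $\omega$ be a deterministic weight of class $\lambda$. Then*

$$\mathrm E|(\mathcal R_\omega Z)[\mathbf M]|^2\le c\lambda^{-6}\|\mathbf M\|^2,\qquad\mathrm E|\zeta(\omega)|^2\le c\lambda^{-6}.$$

*Moreover, for $\eta\le\lambda^3/c$,*

$$\Big(\mathrm E\sup_{\omega'\in\mathcal B_\eta}|\zeta(\omega')-\zeta(\omega)|^2\Big)^{1/2}\le c\lambda^{-6}\eta.$$

*Proof.* Call an operator $U$ on $\mathbb S$ a *multiplier* if it is a scalar or a bounded map from $\mathbb S$ into $\mathbb S_1$. Its size $\nu(U)$ is the absolute value of the scalar in the first case, and otherwise the norm of the map into $\mathbb S_1$. Products of multipliers are multipliers, and

$$\nu(UU')\le\nu(U)\nu(U'),\qquad|UF|\le\sqrt2\,\nu(U)|F|.$$

For $P,Q\in\mathbb S$, the map $F\mapsto PFQ$ is a multiplier of size at most $\|P\|\|Q\|$.

For a family $\mathcal X=(\mathcal X_{\omega'})_{\omega'\in\mathcal B_\eta}$ of operators on $\mathbb M\otimes\mathbb S$, define

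$$[\![\mathcal X]\!]=\inf\sum_r\|a_r\|_{op}\sup_{\omega'}\nu(U_r(\omega')).$$

The infimum is over countable representations $\mathcal X_{\omega'}=\sum_ra_r\otimes U_r(\omega')$, where the $U_r(\omega')$ are multipliers and the $a_r$ are deterministic operators on $\mathbb M$ that do not depend on $\omega'$. This quantity is countably subadditive and submultiplicative, and it dominates the operator norm.

Each such series converges in trace norm when applied to $Z$, and $((a\otimes U)Z)[\mathbf M]=U(Z[a^*\mathbf M])$. Minkowski's inequality and Lemma 1 therefore give

$$\Big(\mathrm E\sup_{\omega'}|(\mathcal X_{\omega'}Z)[\mathbf M]|^2\Big)^{1/2}\le c\,[\![\mathcal X]\!]\,\|\mathbf M\|.\tag{14}$$

The maps $\mathbf M\mapsto\mathbf H_i\mathbf M\mathbf H_j$ are contractions. For $\eta\le1$, (3) thus gives

$$[\![\mathcal W_\omega]\!]\le c,\qquad[\![\mathcal V]\!]\le c,\qquad[\![\mathcal W_{\omega'}-\mathcal W_\omega]\!]\le c\eta,\qquad[\![\mathcal R^s]\!]\le\lambda^{-1}.$$

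It remains to bound $[\![\mathcal R_\omega]\!]$. Expanding each $\Gamma_i$ in its own eigenbasis gives

$$\mathcal V=\sum_r\gamma_r\,h_r\otimes\big(\langle v_r,\cdot\rangle v_r\big),\qquad\gamma_r\ge0,\qquad\sum_r\gamma_r=\Big(\sum_i\operatorname{tr}\Gamma_i\Big)^2\le b^2.$$

Here each $h_r$ is a contraction on $\mathbb M$, and each $v_r$ is a rank one operator of norm one. Define operators $R_{rr'}$ on $\mathbb M$ by

$$\langle\mathbf M,R_{rr'}\mathbf M'\rangle=\langle\mathbf M\otimes v_r,\mathcal R_\omega(\mathbf M'\otimes v_{r'})\rangle.$$

They have norm at most $\lambda^{-1}$, and

$$\mathcal V\mathcal R_\omega\mathcal V=\sum_{r,r'}\gamma_r\gamma_{r'}\,(h_rR_{rr'}h_{r'})\otimes\big(\langle v_{r'},\cdot\rangle v_r\big).$$

Every multiplier in this sum has size at most one, so $[\![\mathcal V\mathcal R_\omega\mathcal V]\!]\le b^4\lambda^{-1}$. The first identity in (12) now gives $[\![\mathcal R_\omega]\!]\le c\lambda^{-3}$. The first two claims follow from (9) and (14).

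For $\eta\le\lambda^3/c$, iterating (11) gives the convergent series

$$\mathcal R_{\omega'}-\mathcal R_\omega=\sum_{j\ge1}\big(-\mathcal R_\omega(\mathcal W_{\omega'}-\mathcal W_\omega)\big)^j\mathcal R_\omega.$$

Thus $[\![\mathcal R_{\omega'}-\mathcal R_\omega]\!]\le c\lambda^{-6}\eta$, and consequently $[\![\mathcal W_{\omega'}\mathcal R_{\omega'}-\mathcal W_\omega\mathcal R_\omega]\!]\le c\lambda^{-6}\eta$. Another application of (9) and (14) completes the proof. $\square$

The following is a vector version of the classical central limit theorem for quadratic forms [6, 12].

**Lemma 3.** *If $A=A_N$ is deterministic and self-adjoint, with $\|A\|=O(1)$ and $\|A\|_{op}\to0$, then $\langle A,Z\rangle$ is asymptotically Gaussian.*

*Proof.* Replace $A$ by $\mathbf G^TA\mathbf G$, so that we have a centered quadratic form in $\xi$. Approximate each of the $I$ effect laws within $\epsilon$ in $L^4$ by a centered function of the effect that takes finitely many values. By (13), applied to the pairs consisting of an effect and its approximation, this changes the form by $O(\epsilon)$ in $L^2$. We may therefore assume that the $\xi_l$ are bounded and lie in a fixed finite dimensional space, and compress the blocks of $A$ to that space. Constants in the rest of this proof may depend on this reduction. Along a subsequence, the variance converges to some $v$.

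Let $L$ be the strictly lower block triangular part of $A$. We bound its Schatten norm $\|L\|_4$ by the usual argument for triangular truncation [9]. Write $L=S+iT$ with $S$ and $T$ Hermitian. Since $L$ is nilpotent, $\operatorname{tr}L^4=0$, so

$$\operatorname{tr}S^4+\operatorname{tr}T^4=4\operatorname{tr}S^2T^2+2\operatorname{tr}STST\le6\|S\|_4^2\|T\|_4^2.$$

Hence $\|T\|_4^2\le6\|S\|_4^2$. As $2S$ is $A$ minus its block diagonal, $\|L\|_4^4=O(\|A\|_{op}^2\|A\|^2)\to0$.

The form is the sum of the martingale differences

$$\mu_l=\langle\xi_l,A_{ll}\xi_l\rangle-\mathrm E\langle\xi_l,A_{ll}\xi_l\rangle+2\langle\xi_l,(L\xi)_l\rangle.$$

Put $u_l=\mathrm E[\langle\xi_l,A_{ll}\xi_l\rangle\xi_l]$, so that $\|u\|=O(1)$, and let $K$ be the covariance of $\xi$. The sum of the conditional variances of the $\mu_l$ is a constant plus

$$4\langle u,L\xi\rangle+4\langle\xi,L^TKL\xi\rangle.$$

The variances of these two terms are $O(\|L\|_{op}^2)$ and, by (13), $O(\|L\|_4^4)$. The sum therefore converges to $v$ in probability. Also,

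$$\sum_l\mathrm E\mu_l^4=O\Big(\sum_l\Big(\sum_{l'}\|A_{ll'}\|^2\Big)^2\Big)=O(\|A\|_{op}^2\|A\|^2)\to0.$$

These two conditions give convergence to $N(0,v)$ by the martingale central limit theorem [10, Chapter 3]. $\square$

**Proof of Theorem 1.**

a) This follows from Appendix A, $\mathrm EZ=0$, Lemma 2 and $\mathbf D\ge\kappa$.

b) Constants in this part may depend on $\omega$. By the second identity in (12), there are deterministic matrices $\mathbf M_k$ of bounded norm such that

$$\zeta_k(\omega)=Z[\mathbf M_k]-\sum_{i,j}\Gamma_i\,(\mathcal RZ)[\mathbf H_i\mathbf M_k\mathbf H_j]\,\Gamma_j.$$

For any $F\in\mathbb S$,

$$\|Q_m(\Gamma_iF\Gamma_j)\|_1\le\|F\|\big(\|\Gamma_i-P_m\Gamma_i\|\|\Gamma_j\|+\|\Gamma_i\|\|\Gamma_j-\Gamma_jP_m\|\big).$$

Lemmas 1 and 2 therefore give $\sup_N\mathrm E|Q_m\zeta(\omega)|^2\to0$ as $m\to\infty$. The Gaussian element with the same covariance obeys the same bound, so it suffices to treat $P_m\zeta(\omega)P_m$ for fixed $m$.

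By passing to subsequences and using the Cramér–Wold device, we need only treat $\langle F,\zeta(\omega)\rangle=\langle A,Z\rangle$ for a fixed self-adjoint $F$. By (10), $\|A\|=O(1)$. The spectrum of $\mathcal W$ lies in a fixed compact subset of $(0,\infty)$. Given $\epsilon>0$, choose a polynomial $\varphi$ within $\epsilon$ of $1/x$ on that set. Since (3) gives $\|\mathcal WX\|_{op}\le c\|X\|_{op}$, it follows from (10) that

$$\|A\|_{op}\le\|\varphi(\mathcal W)\mathcal WA\|_{op}+\epsilon\|\mathcal WA\|\le c_\epsilon\kappa^{-1/2}\|F\|+c\epsilon\|F\|.$$

Thus $\|A\|_{op}\to0$, and Lemma 3 applies. For the second statement, use Lemma 1 for the tails and Lemma 3 with $A=\sum_j\mathbf M_j\otimes F_j$.

c) Put $\omega=\Phi(C)$, which is of class $\lambda$. The positive part is a projection onto a closed convex cone in $\mathbb S$, so it is a contraction. Under either rule, therefore, the distance from $\Phi(F)$ to $\omega$ is at most $c_1\|F-C\|$ when $\|F-C\|\le1$. Choose $s=c_2\lambda^{-3}$ so that $\mathrm E|\zeta^{(0)}|^2+\mathrm E|\zeta(\omega)|^2\le s^2$, and set $\eta=2c_1xs\kappa^{-1/2}$. Here $c_1,c_2\ge1$ depend only on $I$ and $b$.

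For a large enough constant in the hypothesis of c), Lemma 2 applies to this $\eta$, and $\eta<\lambda$. By Markov's inequality, with probability at least $1-2x^{-2}$,

$$|\zeta^{(0)}|\le xs,\qquad|\zeta(\omega)|\le xs,\qquad\sup_{\omega'\in\mathcal B_\eta}|\zeta(\omega')-\zeta(\omega)|\le cx\lambda^{-6}\eta\le xs.$$

The last inequality uses the hypothesis again. On this event, if $|\mathbf D^{1/2}(\hat C^{(p)}-C)|\le2xs$, then $\Phi(\hat C^{(p)})\in\mathcal B_\eta$, and so the same bound holds for $p+1$. By induction, every weight used lies in $\mathcal B_\eta$. The left side of (5) is then at most $cx\lambda^{-6}\eta$, as claimed.

d) Along a subsequence there are unit vectors $a_N\in\mathbb R^I$ with $\|\sum_ia_{Ni}\mathbf H_i\|^2\le M$, for some $M\ge1$. In the stated submodel the data have law $P_\theta=N(0,\sum\theta_i\mathbf H_i)$. Put $s=1/(2\sqrt M)$.

For $\theta\in[1,2]^I$, let $f_j$ be the eigenvalues of $s\sum a_{Ni}\mathbf H_i$ relative to $\sum\theta_i\mathbf H_i\ge\mathbf I$. Then $\sum f_j^2\le1/4$. The Kullback–Leibler divergence of $P_{\theta+sa_N}$ from $P_\theta$ is

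$$\tfrac12\sum_j\big(f_j-\log(1+f_j)\big)\le\tfrac12\sum_jf_j^2\le\tfrac18.$$

By Pinsker's inequality, their total variation distance is at most $1/4$. For an estimator $T$ of $\theta$, put $p_N(\theta)=P_\theta(\|T-\theta\|\ge s/2)$. Then $p_N(\theta)+p_N(\theta+sa_N)\ge3/4$. Integrating over $[1,2]^I$ gives $\int_{[1/2,3]^I}p_N\ge3/8$. By dominated convergence, $p_N$ cannot tend to zero everywhere. $\square$

## Appendix C: Proofs of the Efficiency Results

Throughout this appendix the effects are Gaussian, $\mathcal V=\mathcal V_C$ and $\mathcal W=\mathcal V+\lambda$. For a self-adjoint tuple $F$, let $A$ be as in (10). If $A'$ is self-adjoint and $\Pi A'=B_F$, then $\|A'\|^2=\|B_F\|^2+\|A'-B_F\|^2$, while $\|A\|\ge\|B_F\|$. The minimizing property of $A$ and (6) therefore give

$$\operatorname{Var}\langle F,\zeta^\circ\rangle\le2\langle A',\mathcal VA'\rangle+2\lambda\|A'-B_F\|^2.\tag{15}$$

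**Lemma 4.** *Uniformly in the design and in $0<\lambda\le1$, we have $\operatorname{Cov}\zeta^\circ\le\operatorname{Cov}\zeta^{(0)}$ on $\mathbb K^I$, and*

$$\mathrm E|\zeta^\circ|^4+\mathrm E|\zeta^{(0)}|^4\le c,\qquad\mathrm E|Q_m\zeta^\circ|^2\le c\sum_i\operatorname{tr}(C_i-P_mC_iP_m).\tag{16}$$

*If $\lambda\kappa\to\infty$, then for fixed $m$ the variable $P_m\zeta^\circ P_m$ is asymptotically Gaussian along any sequence of parameters with bounded traces.*

*Proof.* Taking $A'=B_F$ in (15) gives the covariance inequality on $\mathbb S^I$. To include the traces, approximate $\operatorname{tr}$ by $\langle P_m,\cdot\rangle$. Then apply Fatou's lemma to $\zeta^\circ$ and Lemma 1 to $\zeta^{(0)}$.

It follows that $\mathrm E|T\zeta^\circ|^2\le\mathrm E|T\zeta^{(0)}|^2$ for every bounded linear map $T$ on $\mathbb K^I$. Lemma 1 now bounds the second moments and the tails, since a centered Gaussian element satisfies $\mathrm E\|\alpha\|^4\le3(\mathrm E\|\alpha\|^2)^2$.

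Each coordinate of $\zeta^\circ$ or $\zeta^{(0)}$ in an orthonormal basis of $\mathbb K^I$ is an $L^2$ limit of centered Gaussian quadratic forms, and so has kurtosis at most $15$. The Cauchy–Schwarz inequality gives $\mathrm E|\zeta|^4\le15(\mathrm E|\zeta|^2)^2$ for both variables. This proves (16).

For normality, write $\Sigma=\Sigma_C$. Then $\langle A,Z\rangle$ has the law of $\sum_jf_j(z_j^2-1)$, where the $z_j$ are independent standard normals and the $f_j$ are the eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$. In an eigenbasis of $\Sigma$, with eigenvalues $\sigma_j$, we have

$$A_{jj'}=\frac{(\mathcal WA)_{jj'}}{\sigma_j\sigma_{j'}+\lambda}.$$

We use the hyperbolic secant representation, a standard device for operator inequalities [3]:

$$\frac{\sqrt y}{y+\lambda}=\frac1{2\sqrt\lambda}\int_{\mathbb R}\frac{(y/\lambda)^{it}}{\cosh\pi t}\,dt,\qquad y>0.$$

With $\Sigma^{it}$ set to zero on the kernel of $\Sigma$, it gives

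$$\Sigma^{1/2}A\Sigma^{1/2}=\frac1{2\sqrt\lambda}\int_{\mathbb R}\frac{\lambda^{-it}\,\Sigma^{it}(\mathcal WA)\Sigma^{it}}{\cosh\pi t}\,dt.$$

By (10), $\max_j|f_j|\le c(\lambda\kappa)^{-1/2}\|F\|\to0$. Since $\sum f_j^2$ is bounded, Lyapunov's theorem and the Cramér–Wold device finish the proof. $\square$

We use two classical results. The first is Anderson's inequality [1]. For an even nonnegative function $\ell$ with convex sublevel sets and a centered Gaussian vector $\mathcal G$, the quantity $\mathrm E\ell(\mathcal G)$ is nondecreasing in the covariance of $\mathcal G$.

The second is the following case of the local asymptotic minimax theorem [20, Theorem 3.11.5]. Let $h$ range over a finite dimensional Hilbert space $\mathbb V$, and suppose that under $P_{N,0}$,

$$\log\frac{dP_{N,h}}{dP_{N,0}}=\langle h,\Lambda_N\rangle-\tfrac12\langle h,Jh\rangle+o_P(1),\qquad\Lambda_N\xrightarrow{\mathcal D}N(0,J),\qquad J>0.$$

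Let $\psi_N(h)$ be parameters in a separable Hilbert space with $\psi_N(h)-\psi_N(0)\to\dot\psi h$, where $\dot\psi$ is linear. Then, for any estimators $T_N$ and any continuous $\ell$ as above,

$$\sup_{\mathbb V_0\subset\mathbb V\text{ finite}}\ \liminf_N\ \max_{h\in\mathbb V_0}\mathrm E_h\,\ell(T_N-\psi_N(h))\ge\mathrm E\,\ell(\dot\psi\mathcal G),\qquad\mathcal G\sim N(0,J^{-1}).\tag{17}$$

**Proof of Theorem 2.**

a) Apply Theorem 1 c) with $x=\kappa^{1/80}$. Its hypothesis holds for large $N$, since $\lambda^{-6}\le\kappa^{3/10}$. Outside an event $\mathcal E$ of probability at most $2\kappa^{-1/40}$, the standardized error of every iterate with $p\ge1$ is within $c\kappa^{-1/40}$ of $\zeta^\circ$.

Put $W=|\zeta^\circ-\zeta^{(0)}|$, so that $\mathrm EW^4\le c$ by (16). The safeguard ensures that $|\tilde\zeta-\zeta^\circ|\le W+\log\kappa$ always. For large $N$, it is inactive on $\mathcal E^c\cap\{W\le\frac12\log\kappa\}$. Hence

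$$\mathrm E|\tilde\zeta-\zeta^\circ|^2\le c\kappa^{-1/20}+\mathrm E\Big[(W+\log\kappa)^2\big(1_{\mathcal E}+1_{\{W>\frac12\log\kappa\}}\big)\Big].$$

The right side is at most $c\{\kappa^{-1/20}+\kappa^{-1/80}(\log\kappa)^2+(\log\kappa)^{-2}\}$, which tends to zero. The constants depend on $C$ only through the bound on its traces.

b) This follows from Lemma 4. The tail bound in (16) reduces the claim to finite dimensions, as in the proof of Theorem 1 b).

c) Enlarge $b$ to cover $\mathcal U_1(C)$. Work along a subsequence that attains the limit superior in (7). Choose estimators $T_N$ within $o(1)$ of the infimum, and parameters $C'=C'_N\in\mathcal U_\delta(C)$ at which the risk of $\tilde C$ is within $o(1)$ of $r_{N,\delta}(\tilde C)$. We pass to further subsequences as needed, and assume in particular that $\mathbf L_N\mathbf D^{-1/2}\to\mathbf L$.

*A nearby finite dimensional model.* Put $\theta=\delta/2$. Fix $m$ such that $\sum_i\|C_i-P_mC_iP_m\|_1\le\theta\delta/4$, and let $\rho=\theta\delta/(4Im)$. Define

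$$C_i''=P_m\big\{(1-\theta)C_i'+\theta C_i\big\}P_m+\rho P_m.$$

Then $\sum_i\|C''_i-C_i\|_1\le\delta-\theta\delta/2$. Let $\mathbb V\subset\mathbb K^I$ be the space of self-adjoint tuples supported on $P_m\mathbb H$, equipped with the Hilbert–Schmidt inner product. For each $h\in\mathbb V$, the parameter $C''+\mathbf D^{-1/2}h$ belongs to $\mathcal U_\delta(C)$ for large $N$.

Under this parameter the data lie in $(P_m\mathbb H)^N$ and have covariance $\Sigma''+B_h$, where $\Sigma''=\Sigma_{C''}$. On that space, $\rho\le\Sigma''\le c$. Put $K_h=\Sigma''^{-1/2}B_h\Sigma''^{-1/2}$, and define a symmetric operator $J_N$ on $\mathbb V$ by $\langle h,J_Nh\rangle=\frac12\|K_h\|^2$. Its eigenvalues are bounded above and away from zero, so we may assume that $J_N\to J>0$.

By (8), $\|K_h\|_{op}\to0$. With $z=\Sigma''^{-1/2}\mathbf Y$, the log likelihood ratio against $h=0$ is

$$-\tfrac12\log\det(1+K_h)+\tfrac12\langle z,K_h(1+K_h)^{-1}z\rangle=\tfrac12\big(\langle z,K_hz\rangle-\operatorname{tr}K_h\big)-\tfrac14\|K_h\|^2+o_P(1).$$

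The first term on the right is linear in $h$ and converges to $N(0,\langle h,Jh\rangle)$ by Lyapunov's theorem. Applying (17) to $\mathbf L_NT_N$ and $\psi_N(h)=\mathbf L_N(C''+\mathbf D^{-1/2}h)$ gives

$$\liminf_Nr_{N,\delta}(T_N)\ge\mathrm E\,\ell(\mathbf L\mathcal G),\qquad\mathcal G\sim N(0,J^{-1}).\tag{18}$$

*Comparison of covariances.* Given $F\in\mathbb V$, put $h=J_N^{-1}F$ and $A'=\frac12\Sigma''^{-1}B_h\Sigma''^{-1}$, extended by zero outside $(P_m\mathbb H)^N$. For every $h'\in\mathbb V$ we have $\langle B_{h'},A'\rangle=\langle h',F\rangle$. Thus $\Pi A'=B_F$, and

$$2\langle A',\Sigma''A'\Sigma''\rangle=\langle F,J_N^{-1}F\rangle.$$

On $(P_m\mathbb H)^N$, the operator $\Sigma''$ dominates $\rho$ plus $(1-\theta)$ times the compression of $\Sigma_{C'}$. Therefore

$$\langle A',\Sigma''A'\Sigma''\rangle\ge(1-\theta)^2\langle A',\mathcal V_{C'}A'\rangle+\rho^2\|A'\|^2.$$

Once $\lambda_N\le\rho^2$, inequality (15) at the parameter $C'$ yields

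$$(1-\theta)^2\operatorname{Var}_{C'}\langle F,\zeta^\circ\rangle\le\langle F,J_N^{-1}F\rangle.$$

By Lemma 4, we may assume that $P_m\zeta^\circ P_m$ converges in law under $C'_N$ to a centered Gaussian element $\mathcal G'$ of $\mathbb V$. Its covariance satisfies $(1-\theta)^2\operatorname{Cov}\mathcal G'\le J^{-1}$.

*Comparison of risks.* Under $C'$, (16) gives $\mathrm E|Q_m\zeta^\circ|^2\le c\delta$. In particular, $\mathrm E|\mathcal G'|^2\le c$, with $c$ independent of $m$ and $\delta$. Part a), the growth condition on $\ell$ and the fourth moment bound in (16) now give

$$\limsup_Nr_{N,\delta}(\tilde C)\le\mathrm E\,\ell(\mathbf L\mathcal G')+c'\sqrt\delta.$$

By the growth condition and Anderson's inequality,

$$\mathrm E\,\ell(\mathbf L\mathcal G')\le\mathrm E\,\ell\big((1-\theta)\mathbf L\mathcal G'\big)+c'\theta\le\mathrm E\,\ell(\mathbf L\mathcal G)+c'\theta.$$

Together with (18), this proves (7). $\square$

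**Proof of Corollary 1.** For $y\in\mathbb R^I$, put $\mathbf E=\sum y_k\mathbf E_k$ and

$$u=\sum_{i,j}\mathbf H_i\mathbf E\mathbf H_j\otimes C_iC_j.$$

The operator representing $\sum_ky_k\langle P_m,\zeta_k^\circ\rangle$ is $A=(1-\mathcal R\mathcal V)(\mathbf E\otimes P_m)$, and $\mathcal V(\mathbf E\otimes P_m)\to u$ as $m\to\infty$. Using (6), (16) and $\mathcal R\mathcal V\mathcal R=\mathcal R-\lambda\mathcal R^2$, we obtain

$$y^T\boldsymbol\Omega(C)y=2\Big\{\sum_{i,j}\operatorname{tr}(\mathbf E\mathbf H_i\mathbf E\mathbf H_j)\langle C_i,C_j\rangle-\langle u,\mathcal Ru\rangle-\lambda\|\mathcal Ru\|^2\Big\}.\tag{19}$$

By (11) and $\|\mathcal R\|_{op}\le\lambda^{-1}$, it follows that $\|\boldsymbol\Omega(C')-\boldsymbol\Omega(C)\|\le c\lambda^{-2}\|C'-C\|$ whenever $\|C'-C\|\le1$. Since $\|\tilde C_+-C\|=O_P(\kappa^{-1/2})$, we have $\boldsymbol\Omega(\tilde C_+)-\boldsymbol\Omega(C)\to0$ in probability.

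Next let $\mathbf A_f$ be the matrix with entries $\langle f,A_{nn'}f\rangle$. The assumption on $\Sigma_C$ gives $\langle A,\mathcal VA\rangle\ge\|\mathbf A_f\|^2$. Moreover,

$$\langle\mathbf E,\mathbf A_f\rangle=\langle\mathbf E\otimes ff^*,\Pi A\rangle=\|y\|^2\|P_mf\|^2.$$

The Cauchy–Schwarz inequality and $m\to\infty$ show that $\boldsymbol\Omega(C)\ge2\|f\|^4$.

Finally, take $y=\mathbf D^{-1/2}(\mathbf e_1-H\mathbf 1)$, which is nonzero because $I\ge2$. We have the exact identity

$$\tilde\tau(\tilde H-H)=\sum_ky_k\operatorname{tr}\tilde\zeta_k.$$

Since $\tilde\tau\to\sum_i\operatorname{tr}C_i>0$ in probability, $\tilde H-H=O_P(\|y\|)$. Thus $\|\tilde y-y\|\le|\tilde H-H|\sqrt{I/\kappa}=o_P(\|y\|)$. The result follows from Theorem 2 a), b) and Slutsky's theorem. $\square$

**Proof of Proposition 1.** Rotate the original data so that the $Y_n$ are independent with covariances $d_nC_1+C_2$. Unbiasedness requires $\sum A_{nn}d_n=1$ and $\sum A_{nn}=0$. The variances of the two diagonal entries of $\hat C_1$ sum to at least $2\sum A_{nn}^2(d_n^2+1)$. Only $rq$ of the $d_n$ differ from one, so

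$$1=\Big(\sum_nA_{nn}(d_n-1)\Big)^2\le\sum_nA_{nn}^2(d_n^2+1)\sum_n\frac{(d_n-1)^2}{d_n^2+1}\le rq\sum_nA_{nn}^2(d_n^2+1).$$

This proves the lower bound.

Let $S_d$ be the average of $Y_nY_n^*$ over the indices with $d_n=d$. Estimate the entries $(1,1)$ and $(1,2)$ of $C_1$ by those of $S_1-S_0$, and the entry $(2,2)$ by that of $(S_q-S_1)/(q-1)$. These estimators are unbiased. Their variances, multiplied by $r$, are

$$\frac{2(1+1/q)^2}{q^2}+\frac2{q^2(q-1)},\qquad\frac{(1+1/q)^2}{q^2}+\frac1{q(q-1)},\qquad\frac{8+2(1+1/q)^2/q^2}{(q-1)^2}.$$

For $q\ge2$ these are at most $6.5/q^2$, $4.25/q^2$ and $36.5/q^2$. Counting the off-diagonal entry twice gives a total below $52/q^2$.

For fixed $q$, the matrix $\mathbf D/r$ is constant and positive definite. Each of the three forms is represented on the reduced data by an operator $A'$ with $\|A'\|^2=O(1/r)$. The ridge term in (15) is therefore $o(1/r)$. Applying (15) to each entry, and then Theorem 2 a), proves the upper bound. $\square$
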